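# KERNEL AND MAXIMUM LIKELIHOOD ESTIMATION OF THE HAZARD FUNCTION OF A MIXTURE OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

Lifetimes from an unknown mixture of exponential distributions are observed either completely or under regular random censoring with a known finite follow-up. At a fixed interior time, the exact local asymptotic minimax risk for the hazard is found, and an explicit kernel smoothing of the empirical hazards attains it. The unrestricted nonparametric maximum likelihood estimate is then shown to be asymptotically equivalent to this kernel estimate. This requires a mixing law with finite mean and a density that decays slowly at zero and infinity; for complete data it also requires power-law behavior at zero. Under these conditions the maximum likelihood estimate is asymptotically normal at the rate $(n/\log n)^{1/2}$, with the minimax variance.

*Key words and phrases.* Censored data, hazard function, kernel method, frailty, completely monotone density, nonparametric maximum likelihood.

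**1. Introduction.** Suppose that each item in a life test has a constant failure rate, and that the rate varies between items according to an unknown law $G$ on $[0,\infty)$. The i.i.d. lifetimes $T_1,\dots,T_n$ then have survival function, density and hazard

$$S(t)=\int e^{-st}\,dG(s),\qquad f=-S',\qquad \lambda=f/S.$$

We observe $X_i=\min(T_i,C_i)$ and the indicator $\delta_i$ of an observed failure. The censoring times $C_i$ are i.i.d. and independent of the lifetimes. Let $F$ be the cdf of $X_i$ and $Q(t)=P(C_i\ge t)$. One of the following is assumed throughout.

(C1) $C_i\le\tau$ for a known $\tau<\infty$. On $[0,\tau]$, $Q$ is Lipschitz and $Q(t)\ge c(\tau-t)$ for some $c>0$.

(C2) There is no censoring, and $\tau=\infty$.

Condition (C1) allows both uniform staggered entry and an atom at $\tau$. Fix $x\in(0,\tau)$ and put

$$v(G)=\frac{\lambda(x)}{\pi^2\,x\,(1-x^2/\tau^2)^{1/2}\,(1-F(x))}.$$

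The nonparametric maximum likelihood estimate (MLE) $\hat G$ is any measurable maximizer of $\prod_i\int s^{\delta_i}e^{-sX_i}dG(s)$ over all laws $G$. It determines $\hat S$, $\hat f$ and $\hat\lambda$, and it involves no bandwidth, sieve or penalty. Our main purpose is to prove that

$$(n/\log n)^{1/2}\{\hat\lambda(x)-\lambda(x)\}\to N(0,v(G)) \tag{1}$$

under the following conditions.

(G1) The absolutely continuous part of $G$ has a density $g$ such that, for every $\epsilon>0$, there is $c_\epsilon>0$ with $g(s)\ge c_\epsilon\exp\{-(s+1/s)^\epsilon\}$ on $(0,\infty)$.

(G2) $G$ has finite mean. Under (C2), also $G[0,s]\asymp s^a$ as $s\to0$, for some $a>0$.

Log-logistic and $F$ mixing laws with finite mean satisfy both conditions. So does the lognormal law under (C1).

The explanation of (1) is that the MLE behaves like a smoothed sum of empirical hazards of the kind studied by Tanner and Wong (1983). Indeed, $v(G)\log n/n$ is the value of their variance formula at the kernel $\sin t/(\pi t)$ and the bandwidth $\pi x(1-x^2/\tau^2)^{1/2}/\log n$. Section 2 constructs the kernel estimate. Section 3 shows that it is locally minimax at every $G$ other than the unit mass at zero. Sections 4 and 5 prove its equivalence to the MLE under (G1) and (G2).

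Consistency of the MLE goes back to Jewell (1982); see also Heckman and Singer (1984). The model is the case $k=\infty$ of the $k$-monotone densities. Pointwise limit laws were found for $k=1$ by Prakasa Rao (1969), for $k=2$ by Groeneboom, Jongbloed and Wellner (2001), and for finite $k$, subject to a conjecture on splines, by Balabdaoui and Wellner (2007). For mixtures, entropy methods give global rates up to powers of $\log n$ (Wong and Shen, 1995; Zhang, 2009), and van de Geer (1997) treats root-$n$ estimable functionals. We know of no earlier pointwise limit law for the MLE when $k=\infty$, even for complete data.

Sections 2 and 3 follow the approach to analytic densities of Golubev and Levit (1996), which Belitser (1998) extended to censoring that is not too severe. Berg et al. (2007) use related kernels for hazards. Under (C2) our constant is the Golubev–Levit constant for the log lifetime and a strip of half-width $\pi/2$. The additions here are its sharpness within the smaller mixture model and the factor due to finite follow-up. The conformal map behind that factor appears in the deterministic extrapolation problem of Brown and Grabovsky (2024). The main new argument is the localized likelihood inequality of Section 5.

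**2. Mean and variance of the kernel estimate.** Write $\ell=\log n$, and take $n$ large. The letters $c,C$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(\exp(-c\ell^{1/8}))$. Fix a compact interval $I\subset(0,\tau)$ with $x$ in its interior. Let $P$ and $P_n$ be the true and empirical laws of $(X,\delta)$.

Under (C1), rescale so that $\tau=1$, and put $t(u)=1/\cosh u$, with inverse $u(t)\ge0$. Under (C2), put $t(u)=e^{-u}$ and $u(t)=-\log t$. In both cases $t(\cdot)$ maps the strip $|\operatorname{Im}u|<\pi/2$ into the right half-plane. Let

$$u_0=u(x),\qquad J=|u'(x)|=x^{-1}(1-x^2/\tau^2)^{-1/2},\qquad \omega_\pm=\ell/\pi\pm\ell^{1/4},$$

$$k_\pm(\xi)=\frac{\sin\omega_\pm\xi}{\pi\xi}\exp(-\ell^{1/8}\xi^2),\qquad K(t)=J\{k_+(u(t)-u_0)-k_+(u(t)+u_0)\}.$$

The second term of $K$ is omitted under (C2). With $\tilde S$ the Kaplan–Meier estimate, define

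$$\tilde f(x)=\sum_{j=1}^n\frac{\delta_{(j)}}{n-j+1}\,\tilde S(X_{(j)}-)\,K(X_{(j)}),\qquad \tilde\lambda(x)=\frac{\tilde f(x)}{\max(\tilde S(x),1/n)}.$$

If $U$ is the Laplace transform of a finite signed measure on $[0,\infty)$, let $\|U\|_{TV}$ be the total variation of that measure. It bounds $|U|$ on the right half-plane.

LEMMA 1. *For every such $U$,*

$$\Big|U'(x)-\int_0^\tau KU'\,dt\Big|\le n^{-1/2}\exp(-\ell^{1/4})\,\|U\|_{TV}.$$

*Moreover, $K^2/Q$ is uniformly negligible on $(0,\tau)\setminus I$.*

PROOF. Let $\varphi(u)=U(t(u))$, which is even under (C1). Then $U'(x)=-J\varphi'(u_0)$ and

$$\int KU'\,dt=-J\int_{-\infty}^\infty k_+(\xi)\varphi'(u_0+\xi)\,d\xi.$$

Split the sine into two exponentials and move their contours to $\operatorname{Im}\xi=\pm(\pi/2-1/\ell)$, where $|\varphi'|\le\ell\|U\|_{TV}$. The pole at zero contributes $\varphi'(u_0)$. The two lines contribute at most

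$$C\ell\exp\{3\ell^{1/8}-\omega_+(\pi/2-1/\ell)\}\|U\|_{TV},$$

which proves the first claim. The second is due to the Gaussian factor. Near $t=1$ under (C1), use also $Q\ge cu^2$ and the mean value theorem for $k_+(u_0-u)-k_+(u_0+u)$. □

THEOREM 1. *Assume (C1) or (C2). Let the $n$th sample have mixing law $G_n$ and hazard $\lambda_n$, where $G_n\to G$ weakly and $G\{0\}<1$. Then $(n/\ell)^{1/2}\{\tilde\lambda(x)-\lambda_n(x)\}\to N(0,v(G))$ in law, and its second moment tends to $v(G)$.*

PROOF. The survival functions and densities converge locally uniformly on $(0,\infty)$, and we drop their index $n$. We first show that

$$\tilde f(x)-f(x)=(P_n-P)(\delta K/Q)+O_{L^2}(n^{-1/2}\log\ell). \tag{2}$$

Under (C2), $\tilde f(x)=P_n(\delta K)$, and (2) follows from Lemma 1.

Under (C1), let $Y(t)$ be the number at risk and $M$ the martingale of the failure counting process. Then

$$\tilde f(x)-\int Kf\,dt=\int K\frac{\tilde S_-}{Y}\,dM+\int K\{\tilde S_-1_{\{Y>0\}}-S\}\lambda\,dt.$$

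We have $E(1/Y;Y>0)\le2/(nSQ)$. The identity $1-\tilde S/S=\int\tilde S_-(SY)^{-1}dM$, valid up to $X_{(n)}$ (Gill, 1980), therefore gives

$$E(\tilde S_-1_{\{Y>0\}}-S)^2\le3/(nSQ).$$

Since $\int_I|K|=O(\log\ell)$, the second integral has the order allowed in (2). So has the part of the first integral outside $I$, by Lemma 1.

On $I$, $Y\ge cn$ except with exponentially small probability. Replacing $\tilde S_-/Y$ by $1/(nQ)$ there costs $O(\ell^{1/2}/n)$ in $L^2$. Finally,

$$n^{-1}\int_I\frac KQ\,dM=(P_n-P)(\delta K1_I/Q)-\int_I\frac KQ\Big(\frac Yn-SQ\Big)\lambda\,dt,$$

and the last term is $O_{L^2}(n^{-1/2}\log\ell)$. This proves (2).

Now $\int k_+^2\sim\ell/\pi^2$, and this integral concentrates at zero. Hence

$$P(\delta K/Q)^2=\int K^2f/Q\,dt\sim\frac{\ell Jf(x)}{\pi^2Q(x)}=\ell S(x)^2v(G), \tag{3}$$

while $P(\delta K/Q)=O(1)$. The summands in (2) are $O(\ell)$ on $I$ and negligible in $L^2$ outside it. Lindeberg's theorem gives asymptotic normality of $\tilde f(x)$, and (3) gives convergence of its second moment.

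Lastly, $E(\tilde S(x)-S(x))^2=O(1/n)$ and $|\tilde\lambda(x)|\le Cn\ell$, while $\tilde S(x)\ge c$ except with exponentially small probability. Both conclusions therefore pass to the ratio. □

**3. The minimax risk.** For an absolutely continuous function $U$, define its score by

$$[U](X,\delta)=-\delta\,\frac{U'(X)}{f(X)}+(1-\delta)\frac{U(X)}{S(X)}.$$

Then $P[U]=U(0)$ and $[S]=1$. The likelihood ratio of a survival function $S+U$ to $S$ is $1+[U]$. With $F_C$ the censoring cdf, put

$$\langle U,V\rangle=P([U][V])=\int U'V'\frac Qf\,dt+\int\frac{UV}{S}\,dF_C,\qquad\|U\|^2=\langle U,U\rangle.$$

Because $Q$ is nonincreasing,

$$Q(t)\,|U(t)-U(0)|\le P|[U]|\le\|U\|. \tag{4}$$

Let $m_\gamma(t)=\exp\{-\gamma(t^{1/2}+t^{-1/2})\}$. We take $\gamma=\ell^{-r}$, where $r\ge8$ is a constant that will be chosen in Section 5. The next lemma shows that perturbations of size $n^{-1/2}$ with frequencies up to $\omega_-$ can be made within the model.

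LEMMA 2. *Assume (G1). Let $q$ be entire, real on the real axis, and even under (C1). Suppose that $|q(u)|\le A\exp(\omega_-|\operatorname{Im}u|)$ for $|\operatorname{Im}u|\le2$. Then $m_\gamma(t)q(u(t))=\int_0^\infty e^{-st}\psi(s)\,ds$, where $\int\psi=0$ and*

$$|\psi|\le An^{1/2}\exp(-\tfrac32\ell^{1/4})\,g.$$

PROOF. The function $q(u(z))$ extends holomorphically to the sector $|\arg z|\le\pi/2+1/\ell$, and there we may take $|\operatorname{Im}u(z)|\le\pi/2+1/\ell$. This is clear under (C2). Under (C1), an even entire function is an entire function of $\cosh u=1/z$, and $|\arg\cosh u|\ge|\operatorname{Im}u|$ when $\pi/2<|\operatorname{Im}u|\le\pi$. On the sector, therefore,

$$|m_\gamma(z)q(u(z))|\le CA\exp\{\pi\omega_-/2-\tfrac12\gamma(|z|^{1/2}+|z|^{-1/2})\}.$$

Thus $\psi$ is given by the Laplace inversion integral over the imaginary axis. Letting $t\to0$ shows that $\int\psi=0$.

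For $s\ge1$ move the contour to the edges of the sector, where $|e^{sz}|\le e^{-s|z|/(2\ell)}$. For $s<1$ move it to $\operatorname{Re}z=1/s$. With $y=s+1/s$, the two cases give

$$|\psi(s)|\le CA\gamma^{-2}\exp\{\pi\omega_-/2-c(\gamma^2y/\ell)^{1/3}\}.$$

For $\epsilon\le1/6$ we have $\sup_y\{y^\epsilon-c(\gamma^2y/\ell)^{1/3}\}\le C(\ell/\gamma^2)^{2\epsilon}$, which is $o(\ell^{1/4})$ if $\epsilon$ is small. Apply (G1), noting that $\pi\omega_-/2=\ell/2-\pi\ell^{1/4}/2$. □

We shall estimate derivatives by Cauchy's inequality on the discs

$$|z-t|\le t\ell^{-2},\qquad 0<t\le\tau,\quad t<\infty. \tag{5}$$

Every point of such a disc equals $t(w)$ for some $w$ with $|w-u(t)|\le C/\ell$.

Define

$$\Theta(\xi)=\exp(-\ell^{1/8}\xi^2)\int_0^\xi\frac{\sin\omega_-w}{\pi w}\,dw,$$

$$H(t)=\frac{f(x)}{Q(x)}\,m_\gamma(t)\{\Theta(u(t)-u_0)+\Theta(-u(t)-u_0)\},$$

again omitting the second term under (C2).

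LEMMA 3. *Assume (G1). Under (C2), assume also that $f(t)\ge c(1+t)^{-C}$. Then:*

a) *$H$ is the Laplace transform of a function $\psi_H$ with $\int\psi_H=0$ and $|\psi_H|\le n^{1/2}\exp(-\ell^{1/4})g$;*

b) *$(|H|+t|H'|+t^2|H''|)/(tf)$ and $[H]$ are uniformly $O(\ell^C)$, and are uniformly negligible outside $I$;*

c) *$\|[H]-\delta K/Q\|_{L^2(P)}\le C\ell^{1/8}$, and $-H'(x)\sim\|H\|^2\sim\ell S(x)^2v(G)$.*

PROOF. Part (a) is Lemma 2 with $A=C\ell\exp(4\ell^{1/8})$. Cauchy's inequality on (5) gives

$$|t^jH^{(j)}(t)|\le\ell^C\exp\{-\tfrac12\ell^{1/8}(u(t)-u_0)^2\},\qquad j\le2.$$

The Gaussian factor absorbs any fixed power of $t$ or $1/t$, which proves (b).

On $I$ we have $H=O(1)$ and $m_\gamma=1+O(\gamma)$. Also $\Theta'=k_-+O(\ell^{1/8})$ and $|\xi k_-(\xi)|\le1$. Since $f$, $Q$ and $u'$ are Lipschitz on $I$,

$$-H'(t)/f(t)=Jk_-(u(t)-u_0)/Q(t)+O(\ell^{1/8}),\qquad t\in I.$$

By Plancherel's theorem, $\int(k_+-k_-)^2\le2\ell^{1/4}/\pi$. Together with (b), Lemma 1 and (3), this gives (c). □

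THEOREM 2. *Assume (C1) or (C2), and let $G_0\{0\}<1$. Let $R_n(\epsilon)$ be the minimax mean square error for $\lambda(x)$ over the mixing laws within total variation distance $\epsilon$ of $G_0$. Then*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\frac{nR_n(\epsilon)}{\log n}=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{nR_n(\epsilon)}{\log n}=v(G_0).$$

PROOF. The upper bound follows from Theorem 1 by a diagonal argument.

For the lower bound, let $G$ be $G_0$ mixed with a small proportion of the density $2(1+s)^{-3}$. Lemma 3 applies to $G$. For $|\theta|\le n^{-1/2}$, the function $S+\theta H$ belongs to the model, and its mixing law tends to $G$ in total variation. Uniformly in $\theta$, the Fisher information of the sample is asymptotic to $n\|H\|^2$, and the derivative in $\theta$ of the hazard at $x$ is asymptotic to $-H'(x)/S(x)$.

Take the squared cosine prior on this interval, whose information is $\pi^2n$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by

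$$(1+o(1))\frac{H'(x)^2/S(x)^2}{n\|H\|^2+\pi^2n}\sim\frac{\ell\,v(G)}n.$$

Now let the proportion tend to zero. □

**4. Expansion of the likelihood equations.** From here on assume (G1) and (G2).

Under (C1), put $\tau_n=1$ and $b(t)=1$. Here $f\asymp S\asymp1$ on $(0,1]$.

Under (C2), put $\tau_n=\ell n^{1/a}$ and $b(t)=(1+t)^{(a/2-1)^+}$. Here $S\asymp(1+t)^{-a}$ and $f\asymp(1+t)^{-a-1}$. With probability tending to one, no lifetime exceeds $\tau_n$. We may therefore censor the data at $\tau_n$, and we let $P$ and $\langle\cdot,\cdot\rangle$ refer to this censored law. The functions $u$, $K$ and $H$ are not changed. Since $K$ and $[H]$ are $O(1/n)$ from $\tau_n$ onward, Lemmas 1 and 3 remain valid up to constants.

In both cases $t|f'|\le Cf$ and $tf\le CS$ on $(0,\tau_n]$. Define

$$N(V)=\sup_{0<t\le\tau_n}\frac{|V|+t|V'|+t^2|V''|}{tf(t)b(t)}.$$

For either value of $\delta$,

$$|[V]|+t\,|\partial_t[V]|\le CN(V)\,b(t). \tag{6}$$

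Let $L_G(X,\delta)=\int s^\delta e^{-sX}dG(s)$ and $R=L_{\hat G}/L_G=1+[\hat S-S]$. Put

$$D(s)=1-P_n(s^\delta e^{-sX}/L_{\hat G}).$$

Differentiating the likelihood toward a point mass gives the usual conditions (Lindsay, 1983)

$$D\ge0,\qquad D=0\quad\hat G\text{-almost everywhere}. \tag{7}$$

If $V$ is the Laplace transform of $\nu$, then

$$\int D\,d\nu=V(0)-P_n([V]/R). \tag{8}$$

Put $\epsilon_n=\ell^2n^{-1/2}$. The next lemma uses the standard entropy argument.

LEMMA 4. *With probability tending to one, each of $P(R^{1/2}-1)^2$, $P_n(1-R^{-1/2})^2$ and $\int D\,dG$ is at most $\epsilon_n^2$.*

PROOF. The function $D$ is strictly increasing beyond $1/X_{(1)}$. Hence $\hat G$ is supported by $[0,n^2]$ with probability tending to one. For laws $G'$ on this interval, the survival function and density are bounded by $n^2$ on the right half-plane, and their derivatives by $n^4$.

Let $\eta=n^{-2}/\tau_n$. These functions vary by at most $\eta/n$ on $[0,\eta n^{-5}]$. Cover the rest of $[0,\tau_n]$ by $O(\ell)$ intervals $[t,3t/2]$. On each, use a Taylor polynomial of degree $O(\ell)$, with each coefficient rounded to one of $n^C$ values. This produces $\exp(C\ell^3)$ nonnegative functions $L_j$ such that every $G'$ satisfies $L_{G'}\le L_j\le L_{G'}+\eta$ for some $j$.

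By Markov's inequality, with probability tending to one,

$$\prod_i(L_j/L_G)^{1/2}(X_i,\delta_i)\le e^{C\ell^3}\{P(L_j/L_G)^{1/2}\}^n\quad\text{for all }j.$$

The $L_{G'}$ are probability densities with respect to a measure of mass at most $2\tau_n$. For the $j$ belonging to $\hat G$, it follows that

$$P(L_j/L_G)^{1/2}\le1-\tfrac12P(R^{1/2}-1)^2+2/n.$$

Thus $P_n\log R+P(R^{1/2}-1)^2\le C\ell^3/n$, and both terms are nonnegative. Finally,

$$0\le\int D\,dG=1-P_nR^{-1}\le P_n\log R,$$

and hence $P_n(1-R^{-1/2})^2\le2P_n(1-R^{-1/2})\le P_n\log R$. □

LEMMA 5. *Let $S+\Phi$ be a survival function of the model with $\|\Phi\|\le\epsilon_n$. Put $U=\hat S-S-\Phi$ and $w=S^{1/2}+n^{-1/2}$. On the event of Lemma 4,*

$$|U^{(j)}(t)|\le C\ell^{10}n^{-1/2}t^{-j}w(t),\qquad 0\le j\le3. \tag{9}$$

*This holds for $0<t\le1+\ell^{-2}$ under (C1), and for all $t>0$ under (C2).*

PROOF. Under (C1), $P|[U]|\le C\epsilon_n$, so (4) gives $|U|\le C\ell^2\epsilon_n$ on $[0,1-\ell^{-2}]$.

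Under (C2), apply the Cauchy–Schwarz inequality to $\hat S(t)-S(t)=P(R-1;X\ge t)$ and to $\Phi(t)=P([\Phi];X\ge t)$. Both are bounded by $C\epsilon_n(S(t)^{1/2}+\epsilon_n)$ for $t\le\tau_n$. Beyond $\tau_n$, both $\hat S$ and $S+\Phi$ are $O(\epsilon_n^2)$ by monotonicity. Thus $|U|\le C\ell^4n^{-1/2}w$ everywhere.

Now suppose that $|U|\le\epsilon$ on $[t/2,t]$, where $\epsilon\ge1/n$. Since $\|U\|_{TV}\le2$, the Taylor polynomial at $t$ of degree $\lceil2\ell\rceil$ is within $2/n$ of $U$ on $|z-t|\le t/2$. By Bernstein's lemma, a polynomial of degree $d$ that is bounded by one on an interval is bounded by $\exp(Cd\eta^{1/2})$ at relative distance $\eta$ from it. Hence $|U(z)|\le C\epsilon$ for $|z-t|\le4t\ell^{-2}$. Cauchy's inequality gives $|U^{(j)}(z)|\le C\epsilon(\ell^2/t)^j$ for $|z-t|\le3t\ell^{-2}$, and (9) follows. □

LEMMA 6. *For some $c>0$, uniformly in $V$,*

$$P_n([V]/R)=P_n[V]-\langle V,\hat S-S\rangle+N(V)\,O_P(n^{-1/2-c}).$$

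PROOF. We must compare $P_n\{[V](1-1/R)\}$ with $P\{[V](R-1)\}$. Let $\mathcal A=\{n^{-\eta}\le X\le n^\eta\}$, where $\eta>0$ is small.

By (6) and Lemma 5 with $\Phi=0$, the supremum and variation of $R-1$ on $\mathcal A$ are $O(n^{-1/2+C\eta})$. Those of $[V]$ are $O(N(V)n^{C\eta})$. Write $1-1/R=(R-1)-(R-1)^2/R$ and integrate the linear term by parts against $P_n-P$. The empirical subdistribution functions have uniform error $O_P(n^{-1/2})$, so the difference on $\mathcal A$ is $N(V)O_P(n^{-1+C\eta})$. This suffices if $\eta$ is small.

Next, $|1-1/R|\le2y+y^2$ with $y=|1-R^{-1/2}|$. By Lemma 4,

$$P_n(b|1-1/R|;\mathcal A^c)\le2\epsilon_n\{P_n(b^2;\mathcal A^c)\}^{1/2}+b(\tau_n)\epsilon_n^2.$$

Here $P(b^2;\mathcal A^c)=O(n^{-c})$ and $b(\tau_n)=O(n^{1/2-c})$, so this too has the required order. The term $P(b|R-1|;\mathcal A^c)$ is bounded in the same way, with $y=|R^{1/2}-1|$. □

**5. Asymptotic normality of the maximum likelihood estimate.** The likelihood equations hold approximately in the directions supplied by Lemma 2. This is the interior point device used by Nickl (2007) for Sobolev balls. Frequencies above $\omega_+$ do not matter, by Lemma 1.

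The difficulty is the band in between, where the constraints (7) act and the MLE is nonlinear. The global bound $\epsilon_n$ is too large to control it. We therefore multiply (7) by a weight that suppresses extreme rates $s$. The weight is chosen so that the resulting quadratic form stays essentially positive.

THEOREM 3. *Assume (C1) or (C2), together with (G1) and (G2). Then*

$$\hat\lambda(x)-\tilde\lambda(x)=O_P\{n^{-1/2}(\log n)^{1/3}\}.$$

*Consequently (1) holds. Moreover,*

$$(n/\log n)^{1/2}\{\hat f(x)-f(x)\}\to N\Big(0,\ \frac{f(x)}{\pi^2x(1-x^2/\tau^2)^{1/2}Q(x)}\Big).$$

PROOF. There are five steps, all carried out on events whose probability tends to one.

(i) *A linear estimate within the model.* Put $\Lambda=2\log(1/\gamma)$. Let $\mathcal E_\pm$ consist of the functions $m_\gamma(t)q(u(t))$, where $q$ is a real trigonometric polynomial of period $2\Lambda$ with frequencies at most $\omega_\pm$. Under (C1) we require $q$ to be even. Then $\mathcal E_-\subset\mathcal E_+$ and

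$$\dim\mathcal E_-=O(\ell\log\ell),\qquad d_n:=\dim\mathcal E_+-\dim\mathcal E_-=O(\ell^{1/4}\log\ell).$$

Let $V=m_\gamma\cdot(q\circ u)\in\mathcal E_-$. For $|u|\le\Lambda$ we have $m_\gamma\ge e^{-2}$. By (4), $|q(u)|\le C\ell^4\|V\|$ for $\ell^{-2}\le|u|\le\Lambda$. Bernstein's inequality $\max|q'|\le\ell\max|q|$ extends this bound to all real $u$. Since $|q(u)|\le\exp(\omega_-|\operatorname{Im}u|)\max_{\mathbb R}|q|$, Lemma 2 shows that $V$ is the Laplace transform of a function $\psi$ with

$$|\psi|\le n^{1/2}\exp(-\ell^{1/4})\|V\|\,g. \tag{10}$$

Take an orthonormal basis $e_j$ of $\mathcal E_-$ and set $\Phi=\sum_je_j\,P_n[e_j]$. The coefficients are centered and uncorrelated, with variance $1/n$. Hence $\|\Phi\|\le\epsilon_n$ with probability tending to one. By (10), $S+\Phi$ is then the Laplace transform of a probability measure $G_1$.

Put $U=\hat S-S-\Phi$. It satisfies (9), with constants independent of $r$.

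(ii) *Localization.* Let $B=\ell^p$, with $p\ge21$. Put

$$\chi(s)=\Big(1+\frac sB\Big)^{-1}\ \text{ under (C1)},\qquad\chi(s)=\Big(1+\frac sB+\frac1{Bs}\Big)^{-1}\ \text{ under (C2)}.$$

Let $W$ be the Laplace transform of $\chi\,d(\hat G-G_1)$, and let $V=W-W(0)S$. We claim that $p$ can be fixed, independently of $r$, so that

$$\sup_I(|U-W|+|U'-W'|)\le\ell^{-1}n^{-1/2}, \tag{11}$$

$$N(V)\le\ell^{C_0}n^{-1/2},\quad\text{with }C_0\text{ independent of }r, \tag{12}$$

$$\langle W,U\rangle\ge\tfrac12\|W\|^2-o(1/n). \tag{13}$$

Under (C1), let $Z$ be exponential with rate $B$. Then

$$W(t)=E_ZU(t+Z),\qquad U=W-W'/B. \tag{14}$$

Since $P(Z>\ell^{-2})\le e^{-\ell^2}$ and $|U^{(j)}(t)|\le Ct^{-j}$ everywhere, $W$ satisfies (9) on $(0,1]$. This gives (11).

Under (C2), factor $s^2+Bs+1=(s+B_1)(s+B_2)$, with $B_1\sim B$ and $B_2=1/B_1$. Let $Z=Z_1+Z_2$, where the $Z_i$ are independent exponential variables with rates $B_i$. Partial fractions give

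$$W(t)=\frac B{B_1-B_2}\{E_ZU(t+Z_1)-E_ZU(t+Z_2)\}=-B\,E_ZU'(t+Z), \tag{15}$$

$$U=W-W'/B+E_ZU(\cdot+Z),\qquad U'=W'-(W''+W)/B. \tag{16}$$

The bound in (9) decreases in $t$, so the first form in (15) shows that $W$ also satisfies (9). As $P(Z\le B^{1/2})\le2B^{-1/2}$, we have $E_Zw(t+Z)\le CB^{-c}$. Thus (11) follows from (16) when $p$ is large.

To prove (12), first let $t\le1$. By (14) or (16), $|W'|+t|W''|\le CB\ell^{10}n^{-1/2}$. The same bound holds for $V$, and $V(0)=0$. This settles $t\le1$.

For $1\le t\le\tau_n$ under (C2), we have $w\le\ell^CS^{1/2}$. The second form in (15) gives

$$|t^jW^{(j)}(t)|\le B\ell^Cn^{-1/2}S(t)^{1/2}/t\le B\ell^Cn^{-1/2}\,tf(t)b(t),\qquad j\le2.$$

The term $W(0)S$ obeys the last bound too. This proves (12).

To prove (13) under (C1), use (14) to write

$$\langle W,U-W\rangle=-\frac1{2B}\int_0^1(W'^2)'\,\frac Qf\,dt-\frac1B\int\frac{WW'}S\,dF_C.$$

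Integrate the first term by parts. The boundary term at zero is nonnegative. Also $d(Q/f)\ge-C\,dt$, because $Q$ is Lipschitz and $1/f$ increases. On $[0,1/2]$, $Q/f$ is bounded below and $F_C$ has a bounded density, so the negative contributions of this interval total at most $C\|W\|^2/B$. Those of $[1/2,1]$, including the endpoint, total at most $C\ell^{20}/(nB)$ by (9). This gives (13).

Under (C2), (16) and the monotonicity of $1/f$ give

$$\int_0^{\tau_n}\frac{W'(U'-W')}f\,dt=-\frac1{2B}\int_0^{\tau_n}\frac{(W'^2+W^2)'}f\,dt\ge-\frac{W'(\tau_n)^2+W(\tau_n)^2}{2Bf(\tau_n)}.$$

The only other term of $\langle W,U-W\rangle$ is $W(U-W)/S$ evaluated at $\tau_n$. At that point,

$$|W|+|W'|\le\frac{\ell^C}{n\tau_n},\qquad|U|\le\frac{\ell^C}n,\qquad\frac1S\le\ell^Cn,\qquad\frac1f\le\ell^Cn\tau_n.$$

Both error terms are therefore $O(\ell^C/(n\tau_n))$, and (13) follows.

(iii) *Approximation by $\mathcal E_+$.* We claim that, for $r$ large enough, $V=V_++V_*$ with $V_+\in\mathcal E_+$ and

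$$\|V_*\|\le\ell^{-3}n^{-1/2},\qquad P_n[V_*]=o_P(1/n). \tag{17}$$

Let $\varphi(u)=(Vm_{\sqrt\gamma})(t(u))$. Since $\|V\|_{TV}\le4$,

$$|\varphi(u)|\le4\exp(-c\gamma^{1/2}e^{|\operatorname{Re}u|/2}),\qquad|\operatorname{Im}u|<\pi/2.$$

Recall that $e^{\Lambda/2}=1/\gamma$. The periodization $\varphi^\#(u)=\sum_k\varphi(u+2k\Lambda)$ is therefore bounded by $C$ in the strip, and its Fourier coefficient at frequency $\omega$ is at most $Ce^{-\pi|\omega|/2}$. Let $q$ be its Fourier sum over $|\omega|\le\omega_+$, and put $V_+=m_\gamma\cdot(q\circ u)$. For $|\operatorname{Im}u|\le C/\ell$,

$$|\varphi^\#-q|\le C\Lambda n^{-1/2}\exp(-\pi\ell^{1/4}/2).$$

If $|\operatorname{Re}u|\le5\Lambda/4$, then $|\varphi^\#-\varphi|\le C\exp(-c\gamma^{-1/4})$. Otherwise $|m_\gamma(t(u))|^{1/2}$ obeys this bound. Put $\zeta=m_\gamma m_{\sqrt\gamma}$. Since $\gamma^{-1/4}\ge\ell^2$, on the discs (5) we obtain

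$$|\zeta V-V_+|\le n^{-1/2}\exp(-\ell^{1/4})\,|m_\gamma|^{1/2}.$$

The last factor absorbs fixed powers of $t^{\pm1}$ at the cost of a power of $\ell$. By Cauchy's inequality, $n^{1/2}N(\zeta V-V_+)$ is negligible.

Next, $|1-\zeta|+t|\zeta'|+t^2|\zeta''|\le C\theta(t)$, where

$$\theta(t)=\min\{1,\gamma^{1/2}(t^{1/2}+t^{-1/2})\}.$$

By (12) and the calculation giving (6), the function $V_*=(1-\zeta)V+(\zeta V-V_+)$ satisfies

$$|[V_*]|+t|\partial_t[V_*]|\le C\ell^{C_0}n^{-1/2}\theta(t)b(t).$$

Let $\pi_j=P(2^{j-1}<X\le2^j)$. Then $b(2^j)\pi_j^{1/2}\le C2^{-c|j|}$. Consequently

$$\sum_j\theta(2^j)b(2^j)\pi_j^{1/2}\le C\gamma^{c_0},$$

where $c_0>0$ does not depend on $r$. Hence $\|V_*\|\le C\ell^{C_0}\gamma^{c_0}n^{-1/2}$.

The supremum of $|P_n-P|$ over subintervals of the $j$th block, for either value of $\delta$, has expectation at most $C(\pi_j/n)^{1/2}$. Also $P[V_*]=V_*(0)=0$. Integration by parts on each block gives $P_n[V_*]=O_P(\ell^{C_0}\gamma^{c_0}/n)$. Choosing $r$ with $rc_0>C_0+3$ proves (17).

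(iv) *The localized remainder is small.* Apply (8) to the measure $d\nu=\chi\,d(\hat G-G_1)-W(0)\,dG$, whose transform is $V$. By (7), $\int D\chi\,d\hat G=0$ and $\int D\chi\,dG_1\ge0$. Therefore

$$P_n([V]/R)\ge-|W(0)|\int D\,dG\ge-o(1/n).$$

Since $\langle S,U\rangle=U(0)=0$, Lemma 6 and (12) turn this into

$$\langle W,U\rangle=\langle V,U\rangle\le P_n[V]-\langle V,\Phi\rangle+o_P(1/n). \tag{18}$$

By (17) and $\|\Phi\|\le\epsilon_n$, we may replace $V$ by $V_+$ on the right.

The functional $P_n[\,\cdot\,]-\langle\cdot,\Phi\rangle$ vanishes on $\mathcal E_-$, by the definition of $\Phi$. On the orthogonal complement of $\mathcal E_-$ in $\mathcal E_+$ it equals $P_n[\,\cdot\,]$. Its squared norm on $\mathcal E_+$ thus has expectation $d_n/n$. Also $\|V\|^2=\|W\|^2-W(0)^2$, so $\|V_+\|\le\|W\|+n^{-1/2}$. Combining (13) and (18),

$$\tfrac12\|W\|^2\le(\|W\|+n^{-1/2})\,O_P\{(d_n/n)^{1/2}\}+o_P(1/n).$$

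It follows that

$$\|W\|=O_P\{\ell^{1/8}(\log\ell)^{1/2}n^{-1/2}\}. \tag{19}$$

(v) *Evaluation at $x$.* For a Laplace transform $A$, put

$$\Delta(A)=-A'(x)-P([H][A];X\in I).$$

Since $P\{(\delta K/Q)[A]\}=-\int KA'\,dt$, Lemmas 1 and 3 give

$$|\Delta(A)|\le C\ell^{1/8}\|A\|+n^{-1/2}\|A\|_{TV}.$$

Decompose $\hat S-S=\Phi+W+(U-W)$. By (10), the nonrandom functional $\Delta$ has norm $O(\ell^{1/8})$ on $\mathcal E_-$. Hence

$$E\Delta(\Phi)^2=n^{-1}\sum_j\Delta(e_j)^2=O(\ell^{1/4}/n).$$

By (19), $\Delta(W)=O_P(\ell^{1/3}n^{-1/2})$. By (11) and $\|H\|=O(\ell^{1/2})$, we have $\Delta(U-W)=o(n^{-1/2})$. Outside $I$ the score $[H]$ is negligible, and $P|R-1|\le C\epsilon_n$. Thus

$$\hat f(x)-f(x)=\langle H,\hat S-S\rangle+O_P(\ell^{1/3}n^{-1/2}). \tag{20}$$

By (4), $|A(x)|\le C\|A\|$. The same decomposition therefore gives

$$\hat S(x)-S(x)=O_P(\ell^{1/3}n^{-1/2}). \tag{21}$$

Finally, (7), (8) and Lemmas 3(a) and 4 yield

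$$|P_n([H]/R)|=\Big|\int D\psi_H\,ds\Big|\le n^{1/2}\exp(-\ell^{1/4})\int D\,dG=o(n^{-1/2}).$$

Since $N(H)=O(\ell^C)$, Lemma 6 shows that $\langle H,\hat S-S\rangle=P_n[H]+o_P(n^{-1/2})$. With (20) and Lemma 3(c), this gives

$$\hat f(x)-f(x)=(P_n-P)(\delta K/Q)+O_P(\ell^{1/3}n^{-1/2}).$$

Comparison with (2), together with (21) and Theorem 1, completes the proof. □

REMARKS.

(i) Let $Y(x)$ be the number at risk at $x$. Under the conditions of Theorem 3, the interval

$$\hat\lambda(x)\pm\frac{z_{1-\alpha/2}}{\pi}\left\{\frac{\hat\lambda(x)\log n}{x(1-x^2/\tau^2)^{1/2}\,Y(x)}\right\}^{1/2}$$

has limiting coverage $1-\alpha$. It needs no bandwidth, bias correction or resampling. By Theorem 1, the interval with $\max(\tilde\lambda,0)$ in place of $\hat\lambda$ has this limiting coverage for every $G$ with $G\{0\}<1$.

(ii) Theorem 3 does not cover discrete, compactly supported or gamma mixing laws, all of which violate (G1). The limit law of the MLE in those cases is not determined here. Theorems 1 and 2 do cover them.

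## REFERENCES

BALABDAOUI, F. and WELLNER, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35** 2536–2564.

BELITSER, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* **4** 519–543.

BERG, A., POLITIS, D. N., SUARAY, K. and ZENG, H. (2007). Reduced bias nonparametric lifetime density and hazard estimation. arXiv:0704.3281.

BROWN, H. J. and GRABOVSKY, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

GILL, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts **124**, Amsterdam.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, Y. K. and LEVIT, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

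GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

HECKMAN, J. and SINGER, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* **52** 271–320.

JEWELL, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10** 479–484.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

NICKL, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138** 411–449.

PRAKASA RAO, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

TANNER, M. A. and WONG, W. H. (1983). The estimation of the hazard function from randomly censored data by the kernel method. *Ann. Statist.* **11** 989–993.

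VAN DE GEER, S. (1997). Asymptotic normality in mixture models. *ESAIM Probab. Statist.* **1** 17–33.

WONG, W. H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

ZHANG, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.
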